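\documentclass[12pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{algo}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{An elementary proof for the prospect spanning test,\\
with corrected conditions for exactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arvanitis, Scaillet and Topaloglou state that their subsampling test of
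prospect spanning is consistent and asymptotically exact. We prove
consistency as stated, in a few lines. Exactness is false as stated: the test
may never reject, and it may over-reject. We prove exactness under corrected
hypotheses, and show by example that none of the corrections can be dropped.
The argument needs no formula for the null limit. It rests on the statistic
being a homogeneous Lipschitz function of a sample mean, and it covers any
number of assets and data-dependent subsample sizes.
\end{abstract}

\section{Introduction}

Prospect stochastic dominance (Levy and Levy (2002)) ranks portfolios for
investors who seek risk over losses and avoid it over gains. Stochastic
spanning (Arvanitis et al.\ (2019)) asks whether a class of investors gains
anything when a benchmark set of portfolios $\KK$ is enlarged to a set $\LL$.
Arvanitis, Scaillet and Topaloglou (2020a), henceforth AST, combine the two
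notions in a subsampling test. Their main result, Theorem 9, has two points.
Point 1 says that, under the null and a contact condition, the rejection
probability tends to the nominal level. Point 2 says that it tends to one
under the alternative.

AST represent the null limit as a saddle-type value of a Gaussian process,
examine the jumps of its cdf, and apply Theorem 3.5.1 of Politis, Romano and
Wolf (1999). In the paper that they extend (Arvanitis, Scaillet and Topaloglou
(2020b)), the first step uses Rio's multivariate empirical central limit
theorem, Skorokhod representations and epi/hypo-convergence. The second step
uses Malliavin calculus. We know of no simpler treatment.\footnote{We refer
throughout to the April 2020 version of AST, and make no claim about the
revised journal version. Our account of their method is based on their main
text and on the earlier paper; we have not seen their Online Appendix.}

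The first contribution of this paper is a proof that needs none of these
tools. For consistency, Markov's inequality bounds the critical value on every
sample path. For exactness, the main issue is to exclude atoms of the null
limit at positive values. A slight dilation of finitely many Gaussian
coordinates hardly changes their law, yet by homogeneity it would move such an
atom. Chebyshev's inequality then takes care of subsampling. Beyond textbook
probability, the proof imports two results, both about sums of real random
variables. We prove the functional central limit theorem that we need.

The second contribution is a correction. We do not prove point 1 as printed,
because it is false. The contact must occur at a benchmark portfolio that is
optimal, its long-run variance must be positive, the statistic must have a
limit law, and the mixing rate must match the number of moments. We give a
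counterexample for the omission of each requirement, and a primitive condition
under which the limit law exists. Point 2 needs no correction.

Several ingredients come from earlier work. The ramp utilities are those of
AST. The differentiation of a maximum goes back to Danskin (1967), and Meitz
and Shapiro (2025) show that its obvious minimax analogue can fail. Our
dilation is in the spirit of the fibering method (Davydov, Lifshits and
Smorodina (1998)). The variance bound for subsampling is due to Politis and
Romano (1994). Politis, Romano and Wolf (2001) study data-dependent subsample
sizes, which we handle through a condition of Anscombe (1952) type. Our
tightness proof iterates the inequality of Hoffmann-J{\o}rgensen (1974). As in
B\"ucher (2015), we skip a block after a stopping time in order to use mixing.
The general tightness criteria that we know do not apply here: they tie the
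mixing rate to the size of the function class (Andrews and Pollard (1994),
Scholze and Steland (2024)), or they need a geometric rate (Dedecker et al.\
(2026)).

Section 2 sets out the test and states the results. Section 3 contains the
counterexamples, and Section 4 concludes. Appendix A proves the main results.
Appendix B proves the functional central limit theorem.

\section{Prospect Spanning and Its Subsampling Test}

\subsection{Representation by a Homogeneous Functional}

Let $(Y_t)_{t\in\mathbb{Z}}$ be a strictly stationary process of returns in
$\RR^n$ with marginal cdf $F$. Let $\KK\subseteq\LL$ be non-empty closed
subsets of the unit simplex.\footnote{Stationarity is implicit in AST. Passing
from $\KK$ to its closure changes neither $\rho(F)$ nor the test.} We write
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, and
$\rightsquigarrow$ for convergence in distribution. For $\theta=(z,\lambda)$
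in the compact space $\Theta:=[-\infty,\infty]\times\LL$, put
\[
f_\theta(y):=\med(0,z,\lambda^{\top}y),\qquad
m(\theta):=\EE f_\theta(Y_0),\qquad
m_T(\theta):=\frac1T\sum_{t=1}^Tf_\theta(Y_t),
\]
where $\med$ is the middle one of three numbers. We have
$\int_z^01_{\{x\le u\}}du=-\med(0,z,x)$ for $z\le0$, and
$\int_0^z1_{\{x\le u\}}du=z-\med(0,z,x)$ for $z>0$. Hence the differences of
integrated cdfs that AST call $P_1$ and $P_2$ both equal
$m(z,\lambda)-m(z,\kappa)$. In particular, $\kappa$ prospect-dominates
$\lambda$ iff $m(\cdot,\kappa)\ge m(\cdot,\lambda)$. For $g\in C(\Theta)$,
define
\[
\Phi(g):=\max_z\Big[\max_{\lambda\in\LL}g(z,\lambda)
-\max_{\kappa\in\KK}g(z,\kappa)\Big].
\]
The spanning measure of AST is $\rho(F)=\Phi(m)$, and their statistic is
$\rho_T=\sqrt T\,\Phi(m_T)$. They test $\mathbf{H_0}:\Phi(m)=0$ against
$\mathbf{H_a}:\Phi(m)>0$. Directly from the definition,
\begin{equation}\label{eq:phi}
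\Phi\ge0,\qquad \Phi(sg)=s\Phi(g)\ \text{ for }s\ge0,\qquad
|\Phi(g)-\Phi(g')|\le2\|g-g'\|.
\end{equation}

\begin{defn}\label{def:contact}
A \emph{contact} is a triple $(z,\lambda,\kappa)\in\Theta\times\KK$ with
$m(z,\lambda)=m(z,\kappa)$. It is \emph{binding} if $\kappa$ is the only
maximizer of $m(z,\cdot)$ on $\KK$. It is \emph{non-degenerate} if
\[
\sigma^2:=\sum_{t\in\mathbb{Z}}\Cov(D_0,D_t)>0,\qquad
D_t:=f_{z,\lambda}(Y_t)-f_{z,\kappa}(Y_t).
\]
We say that $\KK$ has \emph{unique optima} if $m(z,\cdot)$ has a single
maximizer $\kappa_z$ on $\KK$ for each non-zero $z\in[-\infty,\infty]$.
\end{defn}

In these terms, the condition printed in point 1 of AST reads as follows.
\begin{itemize}
\item[(C)] For a portfolio $\lambda\in\LL-\KK$ with
$\inf\lambda^{\top}Y_0\le0$ and some $z>0$, exactly one $\kappa\in\KK$ both
dominates $\lambda$ and makes $(z,\lambda,\kappa)$ a contact.
\end{itemize}
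Condition (C) compares $\kappa$ only with the portfolios that dominate
$\lambda$. A binding contact compares it with all of $\KK$, as the statistic
does.

\subsection{Limit Theory under the Null}

We work under Assumption 5 of AST. Its conditions on the density and the
support play no role in the appendices.

\begin{assumption}\label{as:mix}
$F$ has a Lebesgue density, and its support is convex and bounded below. For
some $\delta>0$, $\eta\in(0,2)$ and $a>1+2/\eta$, we have
$\EE|Y_0|^{2+\delta}<\infty$, and the strong mixing coefficients of $(Y_t)$
satisfy $a_k=O(k^{-a})$.
\end{assumption}

This leaves $\eta$ and $\delta$ unrelated. Under the null we add the customary
link $\eta\le\delta$. It can always be arranged when fourth moments exist or
when mixing is geometric. Let $\GG_T:=\sqrt T(m_T-m)$. For an interval of
integers $I$, let $S_I(h):=\sum_{t\in I}(h(Y_t)-\EE h(Y_0))$. For a family of
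functions $\cA$, let
\[
M_T(\cA):=\sup_{h\in\cA}\ \max_{I\subseteq[1,T]}|S_I(h)|,\qquad
M_T:=M_T(\{f_\theta:\theta\in\Theta\}).
\]

\begin{lem}\label{lem:clt}
Under Assumption \ref{as:mix} with $\eta\le\delta$, the sequence
$(M_T/\sqrt T)_{T\ge1}$ is tight, and $\GG_T\rightsquigarrow\GG$ in
$C(\Theta)$. The limit is centered Gaussian with covariance
$\sum_t\Cov(f_\theta(Y_0),f_{\theta'}(Y_t))$.
\end{lem}

\begin{prop}\label{prop:limit}
Let $\mathbf{H_0}$ and Assumption \ref{as:mix} hold, with $\eta\le\delta$.
\begin{enumerate}
\item If $\KK$ has unique optima, then $\rho_T$ converges in distribution.
\item Whenever $\rho_T\rightsquigarrow\rho_\infty$, the law of $\rho_\infty$
has no atom in $(0,\infty)$.
\item If $\rho_T\rightsquigarrow\rho_\infty$ and there is a non-degenerate
binding contact, then $\PP(\rho_\infty>0)\ge1/2$.
\end{enumerate}
\end{prop}

Proposition 6 of AST asserts a limit law under every null distribution.
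Example \ref{ex:nolimit} below shows that there need not be one.

\subsection{Exactness and Consistency}

The procedure and the restriction on the subsample size are Algorithm 7 and
Assumption 8 of AST.

\begin{algo}\label{alg}
Fix $\alpha\in(0,1/2)$. Let $\rho_{T,b,t}$ be the statistic computed from
$Y_t,\dots,Y_{t+b-1}$, with scaling $\sqrt b$. Put
\[
J_{T,b}(y):=\frac1{T-b+1}\sum_{t=1}^{T-b+1}1_{\{\rho_{T,b,t}\le y\}},\qquad
q_{T,b}:=\inf\{y:J_{T,b}(y)\ge1-\alpha\}.
\]
The test rejects when $\rho_T>q_{T,b_T}$.
\end{algo}

\begin{assumption}\label{as:block}
The size $b_T$ may depend on the sample. There are deterministic
$1\le l_T\le u_T$ with $l_T\to\infty$, $u_T/T\to0$ and
$\PP(l_T\le b_T\le u_T)\to1$.
\end{assumption}

\begin{prop}\label{prop:sub}
Let Assumptions \ref{as:mix} and \ref{as:block} hold, with $\eta\le\delta$.
If $\rho_T$ has a limit law whose cdf $J$ is continuous at $y$, then
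$J_{T,b_T}(y)\to J(y)$ in probability.
\end{prop}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:mix} and \ref{as:block} hold, and let
$\alpha\in(0,1/2)$.
\begin{enumerate}
\item Suppose that $\mathbf{H_0}$ holds, that $\eta\le\delta$, and that there
is a non-degenerate binding contact. If $\KK$ has unique optima, or more
generally if $\rho_T$ has a limit law, then
$\PP(\rho_T>q_{T,b_T})\to\alpha$.
\item Under $\mathbf{H_a}$, $\PP(\rho_T>q_{T,b_T})\to1$.
\end{enumerate}
\end{thm}

The contact serves only to ensure $\alpha<\PP(\rho_\infty>0)$. So, given
$\eta\le\delta$, the proof covers every case in which the two claims behind
point 1 of AST are true: that a limit law exists, and that its mass at zero is
at most one half.

For independent observations and $\KK=\{\kappa\}$, all the extra hypotheses
follow from (C) once $\PP(\lambda^{\top}Y_0>0)>0$. Only non-degeneracy needs
checking. The event $\{0<\lambda^{\top}Y_0<z\}$ has positive probability, by
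convexity of the support. On that event, the centered variable $D_0$ vanishes
only if $\lambda^{\top}Y_0=\kappa^{\top}Y_0$, which has probability zero.

\section{Counterexamples to the Printed Statement}

Every example below satisfies Assumptions \ref{as:mix} and \ref{as:block},
$\mathbf{H_0}$ and (C). The set $\LL$ consists of the unit vectors
$e_1,\dots,e_n$, the benchmark is $\KK=\LL-\{e_1\}$, and $e_2$ dominates
$e_1$. Since $\LL-\KK$ is a single point, it does not matter whether (C) is
required for some or for all $\lambda$. Each example violates just one of the
four requirements in point 1 of Theorem \ref{thm:main}. The proof of the
theorem does not depend on this section.

\begin{example}[The contact is not binding]
Let the $Y_t$ be independent and uniform on $[-1,1]^2\times[2,3]$. The contact
$(1,e_1,e_2)$ satisfies (C) and is non-degenerate. But the third asset has the
highest return at every date. Hence $\rho_T=q_{T,b_T}=0$, and the test never
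rejects.
\end{example}

\begin{example}[The contact is degenerate]
Let $Y_t=(X_t,X_{t-1})$, with the $X_t$ independent and uniform on $[0,1]$,
and let $b_T=\lceil\sqrt T\rceil$. The contact $(1,e_1,e_2)$ is binding. The
sums telescope, so that $\rho_T\le T^{-1/2}$ and
$\rho_{T,b,t}=b^{-1/2}(X_{t+b-1}-X_{t-1})_+$. Choose $c>0$ with
$\PP(X_1-X_0>c)>\alpha$. By Chebyshev's inequality,
$\PP(q_{T,b_T}\ge c\,b_T^{-1/2})\to1$. The rejection probability tends to
zero.
\end{example}

\begin{example}[There is no limit law]\label{ex:nolimit}
Let $h_j:=2^{-2^j}$. Take a smooth $\psi\ge0$ supported in $[3/4,5/4]$ with
$\psi(1)=1$. On $[0,1]$, define the $C^2$ functions
\[
A(z):=z^2(z-\tfrac12)^2(1-z)^4,\qquad
B(z):=\sum_{j\ge0}h_j^3\,\psi\big((1-z)/h_j\big).
\]
Take three assets, independent of each other and over time, with cdfs
$z+cA'(z)$, $z$ and $z+cA'(z)+cB'(z)$ on $[0,1]$. For small $c>0$ the
densities are positive. We have $m(z,e_2)-m(z,e_1)=cA(z)$ and
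$m(z,e_1)-m(z,e_3)=cB(z)$. So $(\frac12,e_1,e_2)$ is a non-degenerate binding
contact that satisfies (C).

Put $W_i(z):=\GG(z,e_1)-\GG(z,e_i)$. By (\ref{eq:transfer}) below, we may
replace $\rho_T$ by $\xi_{\sqrt T}$, where
\[
\xi_s=\max_{0\le z\le1}\big(\min\{W_2(z)-scA(z),\ W_3(z)+scB(z)\}\big)_+ .
\]
As $s\to\infty$, only points with $sA(z)=O(1)$ matter. Those near $0$ and
$\frac12$ contribute $0$ and $W_2(\frac12)_+$ in the limit. The others satisfy
$1-z=O(s^{-1/4})$. Along $s=h_j^{-7/2}$, the point $z=1-h_j$ has $sA\to0$ and
$sB\to\infty$. Along $s=h_j^{-5/2}$, we have $s^{-1/4}=o(h_{j-1})$, so
$sB=O(h_j^{1/2})$ at all relevant points near $1$. The limits of $\xi_s$ along
the two sequences are therefore
\[
\xi^+=\max\{0,W_2(\tfrac12),W_2(1)\},\qquad
\xi^-=\max\{0,W_2(\tfrac12),\min(W_2(1),W_3(1))\}.
\]
The normal vector $(W_2(\frac12),W_2(1),W_3(1))$ is non-singular, because the
assets are independent and no non-trivial combination of $x$ and
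$\min(x,\frac12)$ is constant on $[0,1]$. Hence $\xi^-$ has a unique
$1-\alpha$ quantile $q>0$, and $\PP(\xi^+>q)>\PP(\xi^->q)=\alpha$.

Now take $b_T=\lfloor T^{5/7}\rfloor$. Along $T=h_j^{-7}$, we have
$\rho_T\rightsquigarrow\xi^+$ and $\rho_{b_T}\rightsquigarrow\xi^-$. Since
$J_{T,b_T}(y)$ has mean $\PP(\rho_{b_T}\le y)$ and variance $O(b_T/T)$, the
critical value tends to $q$ in probability. The rejection probability tends to
$\PP(\xi^+>q)>\alpha$ along this sequence.
\end{example}

\begin{example}[The link $\eta\le\delta$ fails]
Without such a link even the scalar central limit theorem can fail (Doukhan,
Massart and Rio (1994)), and we use the same mechanism. Cut time into runs by
a stationary renewal process whose run length $N$ has
$\PP(N=k)\propto k^{-9/2}$, $k\ge1$. For each run, a fair coin selects one of
two assets, which receives a bonus $N-1$ at each date of the run. Returns are
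the bonuses plus independent standard exponential variables.

The moment condition holds with $\delta=1/4$. A stationary irreducible
aperiodic countable Markov chain satisfies $\sum_kk^ra_k<\infty$ when its
return times have a moment of order $r+2$, $r\ge0$ (Bolthausen (1980)). We
apply this to the length, age and coin of the current run. Since
$\EE N^{13/4}<\infty$, we may take $a=9/4$ and $\eta=7/4$. The benchmark is a
singleton, so it has unique optima and $(1,e_1,e_2)$ is binding. This contact
is non-degenerate: given the runs and coins, the $D_t$ are independent with
variances bounded away from zero.

A run adds $\pm N(N-1)$ to $\Sigma_T:=\sum_{t\le T}(Y_{1,t}-Y_{2,t})$, and
this variable has tail index $7/4$. The exponentials add $O_p(\sqrt T)$, and
the incomplete runs at the two ends add $O_p(1)$. So $T^{-4/7}\Sigma_T$ has a
symmetric stable limit. Taking $z=\infty$ gives $\rho_T\ge\Sigma_T/\sqrt T$.
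For $b_T\sim\log T$, inequality (\ref{eq:markov}) below gives
$q_{T,b_T}=O_p(\sqrt{\log T})$. The rejection probability thus has lower limit
at least $1/2$.
\end{example}

\section{Conclusions}

The prospect spanning test is consistent under the assumptions of AST. It is
exact when moments and mixing are linked, the statistic has a limit law, and
some binding contact is non-degenerate. Continuity of the limit law away from
zero follows from homogeneity and the Lipschitz property, so the saddle-point
structure of the limit need not be analyzed.

\section*{APPENDIX A: Proofs of the Main Results}

We write $C$ for constants that depend only on $n$ and the law of the process.
Fix $\gamma\in(0,1)$, and put $H(y):=(1+|y|)^{1+\gamma}$ and
$w(z):=\int_0^z(1+|u|)^{-1-\gamma}du$. The slope of $f_{z,\lambda}(y)$ in $z$
lies between $0$ and $1_{\{|z|\le|y|\}}\le H(y)w'(z)$. Therefore
\begin{equation}\label{eq:lip}
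|f_\theta(y)|\le|y|,\qquad
|f_\theta(y)-f_{\theta'}(y)|\le H(y)\,d(\theta,\theta'),
\end{equation}
where $d(\theta,\theta'):=|w(z)-w(z')|+|\lambda-\lambda'|$. Since $w$ is
bounded, $d$ metrizes $\Theta$, and $\Theta$ has $\varepsilon$-nets of size at
most $C\varepsilon^{-n-1}$ for $\varepsilon\le1$. Since $\EE H(Y_0)<\infty$,
the function $m$ is continuous.

\begin{proof}[Proof of Proposition \ref{prop:limit}]
We have $\rho_T=\Phi(\sqrt Tm+\GG_T)$. Put $\xi_s:=\Phi(sm+\GG)$. Weak
convergence in $C(\Theta)$ is uniform over test functions with a common bound
and a common Lipschitz constant. So Lemma \ref{lem:clt} and (\ref{eq:phi})
give
\begin{equation}\label{eq:transfer}
\EE\varphi(\rho_T)-\EE\varphi(\xi_{\sqrt T})\to0
\quad\text{for every bounded Lipschitz }\varphi.
\end{equation}
Also $|\xi_s-\xi_{s'}|\le2\|m\|\,|s-s'|$ and $\sqrt{T+1}-\sqrt T\to0$. Hence
$\rho_T\rightsquigarrow\rho_\infty$ iff $\xi_s\rightsquigarrow\rho_\infty$ as
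$s\to\infty$ through the reals. We also use the following fact. If $u$ and $g$
are continuous on a compact set and $\max u=0$, then
\begin{equation}\label{eq:danskin}
\max(su+g)\downarrow\max_{\{u=0\}}g\quad\text{as }s\uparrow\infty,
\end{equation}
because the maximizers on the left accumulate in $\{u=0\}$.

\emph{Point 1.} Let $v(z):=\max_{\KK}m(z,\cdot)$, and choose $\kappa_0\in\KK$
arbitrarily. The map $z\mapsto\GG(z,\kappa_z)$ is continuous: away from zero
because a unique maximizer varies continuously, and at zero because
$\GG(0,\cdot)=0$. By (\ref{eq:danskin}) and Dini's theorem,
$\max_{\KK}(sm+\GG)(z,\cdot)-sv(z)$ tends to $\GG(z,\kappa_z)$ uniformly in
$z$. Thus, almost surely,
\[
\xi_s=\max_{(z,\lambda)\in\Theta}
\big[s(m(z,\lambda)-v(z))+\GG(z,\lambda)-\GG(z,\kappa_z)\big]+o(1).
\]
Under $\mathbf{H_0}$ we have $\max(m-v)=0$, so $\xi_s$ converges by
(\ref{eq:danskin}).

\emph{Point 2.} Suppose that $\pi:=\PP(\rho_\infty=y)>0$ for some $y>0$. A
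centered Gaussian element of $C(\Theta)$ is an almost surely norm-convergent
series $\sum_i\zeta_ig_i$, with fixed functions $g_i$ and independent standard
normal $\zeta_i$ (Ledoux and Talagrand (1991), Chapter 3). Write $\GG=U+V$,
where $U$ is the sum of the first $k$ terms and $k$ is so large that
$\PP(\|V\|>y/8)\le\pi/2$. For $\varepsilon\in(0,1)$, let $\Delta(\varepsilon)$
be the total variation distance between the laws of $\GG+\varepsilon U$ and
$\GG$. It is at most the distance between $N(0,(1+\varepsilon)^2I_k)$ and
$N(0,I_k)$, so it tends to zero with $\varepsilon$. Consider
\[
\tilde\xi_s:=\Phi\big((1+\varepsilon)sm+\GG+\varepsilon U\big)
=\Phi\big((1+\varepsilon)(sm+\GG)-\varepsilon V\big).
\]
By the first expression, the law of $\tilde\xi_s$ is within
$\Delta(\varepsilon)$ of that of $\xi_{(1+\varepsilon)s}$. By the second and
(\ref{eq:phi}), $|\tilde\xi_s-(1+\varepsilon)\xi_s|\le2\varepsilon\|V\|$.

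The event $\{|\xi_s-y|<\varepsilon y/8,\ \|V\|\le y/8\}$ has probability at
least $\pi/2-o(1)$ as $s\to\infty$. On it, $\tilde\xi_s$ lies in the closed
interval $Q_\varepsilon:=[y+\varepsilon y/2,\ y+3\varepsilon y/2]$. By the
portmanteau theorem,
\[
\PP(y<\rho_\infty\le y+2\varepsilon y)
\ge\limsup_{s\to\infty}\PP(\xi_{(1+\varepsilon)s}\in Q_\varepsilon)
\ge\pi/2-\Delta(\varepsilon).
\]
As $\varepsilon\downarrow0$, the left side tends to $0$ and the right side to
$\pi/2$, a contradiction.

\emph{Point 3.} At a binding contact $(z,\lambda,\kappa)$,
(\ref{eq:danskin}) gives
\[
\xi_s\ge(sm+\GG)(z,\lambda)-\max_{\KK}(sm+\GG)(z,\cdot)
\to\GG(z,\lambda)-\GG(z,\kappa).
\]
So $\rho_\infty$ is stochastically at least as large as $N(0,\sigma^2)$, and
$\sigma^2>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sub}]
We first compare nearby sample sizes. Let $k\to\infty$ and $\varepsilon\to0$,
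and write $S_b:=b(m_b-m)$. For $(1-\varepsilon)k\le b\le k$,
\[
|\rho_b-\rho_k|\le2\sqrt b\,\|m_b-m_k\|+\varepsilon\rho_k
\le\frac2{\sqrt b}\big(\|S_k-S_b\|+\varepsilon\|S_k\|\big)+\varepsilon\rho_k.
\]
By stationarity and Lemma \ref{lem:clt},
$\max_b\|S_k-S_b\|=O_p(\sqrt{\varepsilon k})$ and $\|S_k\|=O_p(\sqrt k)$.
Hence
\begin{equation}\label{eq:anscombe}
\max_{(1-\varepsilon)k\le b\le k}|\rho_b-\rho_k|\to0
\quad\text{in probability.}
\end{equation}

Now take $\varepsilon:=\sqrt{u_T/T}$. For $j\ge0$, let $B_j$ be the set of
integers of $[l_T,u_T]$ that lie in
$((1-\varepsilon)^{j+1}u_T,(1-\varepsilon)^ju_T]$. Discard the empty sets, and
put $k_j:=\max B_j$. Then $\sum_jk_j\le u_T/\varepsilon=\varepsilon T$. Define
$\rho_{T,b,t}$ for all $t$ from the infinite process, and let
\[
A_j^-:=\frac1T\sum_{t=1}^T\min_{b\in B_j}1_{\{\rho_{T,b,t}\le y\}},\qquad
A_j^+:=\frac1T\sum_{t=1}^T\max_{b\in B_j}1_{\{\rho_{T,b,t}\le y\}}.
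\]
For $b\in B_j$, we have $A_j^--u_T/T\le J_{T,b}(y)\le A_j^++u_T/T$. Since
$k_j\ge l_T\to\infty$, (\ref{eq:anscombe}) gives $\EE A_j^\pm\to J(y)$
uniformly in $j$. Each summand is an indicator that depends on $k_j$
consecutive observations, so
$\operatorname{Var}A_j^\pm\le2(k_j+\sum_ia_i)/T\le Ck_j/T$. These variances
sum to at most $C\varepsilon\to0$. By Chebyshev's inequality and a union
bound, $\max_j|A_j^\pm-J(y)|\to0$ in probability. Finally, $b_T$ lies in some
$B_j$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Point 1.} By Proposition \ref{prop:limit}, $\rho_T$ has a limit cdf $J$
that is continuous on $(0,\infty)$, with $J(0)\le1/2<1-\alpha$. For small
$\varepsilon>0$, we can thus choose $0<y_-<y_+$ with
$J(y_\pm)=1-\alpha\pm\varepsilon$. By Proposition \ref{prop:sub},
$\PP(y_-\le q_{T,b_T}\le y_+)\to1$. Up to $o(1)$, the rejection probability
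then lies between $\PP(\rho_T>y_+)\to\alpha-\varepsilon$ and
$\PP(\rho_T>y_-)\to\alpha+\varepsilon$. Let $\varepsilon\downarrow0$.

\emph{Point 2.} By (\ref{eq:phi}) and (\ref{eq:lip}),
$0\le\rho_{T,b,t}\le2b^{-1/2}\sum_{i=t}^{t+b-1}|Y_i|$. Each observation enters
at most $b$ subsamples, and a fraction at least $\alpha$ of the subsample
statistics are $\ge q_{T,b}$. So, for every $b$ and every sample,
\begin{equation}\label{eq:markov}
q_{T,b}\le\frac{2\sqrt b}{\alpha\,(T-b+1)}\sum_{t=1}^T|Y_t|.
\end{equation}
Hence $q_{T,b_T}=O_p(\sqrt{u_T})=o_p(\sqrt T)$. Mixing implies ergodicity. By
(\ref{eq:lip}), the ergodic theorem for $H$ and for the $f_\theta$ on a finite
$\varepsilon$-net gives $\limsup\|m_T-m\|\le2\varepsilon\,\EE H(Y_0)$ almost
surely, for each $\varepsilon>0$. Therefore $\rho_T/\sqrt T\to\Phi(m)>0$, and
the rejection probability tends to one.
\end{proof}

\section*{APPENDIX B: Proof of the Functional Central Limit Theorem}

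Here Assumption \ref{as:mix} holds with $\eta\le\delta$, so $a>1+2/\delta$.
Take $\gamma$ so small that $p:=(2+\delta)/(1+\gamma)$ satisfies $p>2$ and
$a>p/(p-2)$. Then $\EE H(Y_0)^p<\infty$. We use two classical facts about a
centered, strictly stationary real sequence $(X_t)$ with $\EE|X_0|^p<\infty$
and strong mixing coefficients at most $a_k=O(k^{-a})$, where $a>p/(p-2)$.
\begin{itemize}
\item[(R)] $\EE\max_{k\le T}(X_1+\dots+X_k)^2\le CT(\EE|X_0|^p)^{2/p}$, where
$C$ depends only on $p$ and $(a_k)$. This is the maximal inequality of Rio
(1995), also in Rio (2017, Theorem 3.1), followed by H\"older's inequality.
\item[(I)] $T^{-1/2}(X_1+\dots+X_T)\rightsquigarrow N(0,\sum_t\Cov(X_0,X_t))$.
The series converges absolutely, and its sum may be zero (Ibragimov (1962)).
\end{itemize}
The next lemma passes from one function to polynomially many. Quadrupling a
threshold roughly squares the probability of exceeding it, and this pays for a
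union bound.

\begin{lem}\label{lem:max}
Let $T,R\ge1$ and $k\ge0$ be integers. If $\cA$ consists of at most $R^k$
measurable functions $h$ with $|h|\le H$, then
$\PP\big(M_T(\cA)>C4^kR\sqrt T\big)\le1/R$.
\end{lem}

\begin{proof}
Put $\beta:=1/(4R^2)$ and $\ell:=\lceil C_0R\sqrt T\rceil$. By (R) and
$a_\ell\le C/\ell$, we can fix the constant $C_0\ge1$ so that
\[
(T/\ell)\,a_\ell\le\beta,\qquad
\PP\big(M_T(\{h\})>\ell\big)\le\beta\quad\text{whenever }|h|\le H.
\]
Cut $[1,T]$ into consecutive blocks $I_1,I_2,\dots$ of length $\ell$, the last
possibly shorter. Call $I_i$ \emph{heavy} if $S_{I_i}(H)>\ell$. The
probability that some block is heavy is at most $\beta$. If $I$ lies in a
block that is not heavy, then $|S_I(h)|\le x:=(1+2\EE H(Y_0))\ell$ for all
$|h|\le H$. Let $X_i(h):=0$ if $I_i$ is heavy and $X_i(h):=S_{I_i}(h)$
otherwise, and put
\[
Z(\cA):=\max_{h\in\cA}\max_{i\le j}|X_i(h)+\dots+X_j(h)|.
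\]
We claim that, whatever the size of $\cA$,
\begin{equation}\label{eq:hj}
\PP(Z(\cA)>4y)\le\PP(Z(\cA)>y)^2+\beta\qquad\text{for }y\ge x.
\end{equation}
Let $\tau$ be the first $j$ at which one of the sums ending at $j$ exceeds $y$
in absolute value. Suppose that some sum exceeds $4y$ in absolute value. Its
terms before $\tau$ contribute at most $y$, and those with index $\tau$ or
$\tau+1$ at most $2y$. So its terms after $\tau+1$ contribute more than $y$.
Let $E_j$ be the event that some sum over blocks after $j+1$ exceeds $y$ in
absolute value. The events $\{\tau=j\}$ and $E_j$ are separated by a full
block, and $E_j\subseteq\{Z(\cA)>y\}$. Hence
\[
\PP(\{\tau=j\}\cap E_j)\le\PP(\tau=j)\,\PP(Z(\cA)>y)+a_\ell.
\]
At most $T/\ell$ of the $E_j$ are non-empty, and
$\sum_j\PP(\tau=j)=\PP(Z(\cA)>y)$. Summing proves (\ref{eq:hj}).

We now show by induction on $k$ that $\PP(Z(\cA)>4^kx)\le1/(2R)$. For $k=0$,
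the probability is at most $2\beta\le1/(2R)$. A family of size at most
$R^{k+1}$ splits into at most $R$ families of size at most $R^k$. Applying
(\ref{eq:hj}) to each gives the bound $R((2R)^{-2}+\beta)=1/(2R)$.

If no block is heavy, then $M_T(\cA)\le Z(\cA)+2x$. So $M_T(\cA)$ exceeds
$(4^k+2)x$ with probability at most $1/(2R)+\beta\le1/R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
For $j\ge1$, let $\Theta_j$ be a $4^{-j}$-net of size at most $C4^{j(n+1)}$.
Let $\cA_j$ consist of the functions
$(f_\theta-f_{\theta'})/d(\theta,\theta')$, for distinct
$\theta,\theta'\in\Theta_j\cup\Theta_{j+1}$. They are bounded by $H$, and
there are at most $2^{jk}$ of them, for some $k$ that does not depend on $j$.
Fix $r\ge1$, and apply Lemma \ref{lem:max} with $R=2^j$. With probability at
least $1-2^{1-r}$, we have $M_T(\cA_j)\le C2^j\sqrt T$ for all $j\ge r$.

Let $d(\theta,\theta')\le4^{-r}$, and let $\theta_j,\theta_j'$ be nearest
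points to $\theta,\theta'$ in $\Theta_j$. Then
$d(\theta_r,\theta'_r)\le3\cdot4^{-r}$, while $d(\theta_j,\theta_{j+1})$ and
$d(\theta'_j,\theta'_{j+1})$ are at most $2\cdot4^{-j}$. On the event above,
telescoping gives, for all such pairs at once,
\[
\max_{I\subseteq[1,T]}|S_I(f_\theta)-S_I(f_{\theta'})|
\le C\sum_{j\ge r}4^{-j}2^j\sqrt T\le C2^{-r}\sqrt T.
\]
Together with (R) at the finitely many points of $\Theta_r$, this shows that
$(M_T/\sqrt T)$ is tight. With $I=[1,T]$, it shows that $(\GG_T)$ is
stochastically equicontinuous, and hence tight in $C(\Theta)$. The
finite-dimensional laws converge by (I) and the Cram\'er--Wold device.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D.W.K., and Pollard, D. (1994). An introduction to functional central
limit theorems for dependent stochastic processes. \emph{International
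Statistical Review} 62, 119--132.

Anscombe, F.J. (1952). Large-sample theory of sequential estimation.
\emph{Proceedings of the Cambridge Philosophical Society} 48, 600--607.

Arvanitis, S., Hallam, M., Post, T., and Topaloglou, N. (2019). Stochastic
spanning. \emph{Journal of Business and Economic Statistics} 37, 573--585.

Arvanitis, S., Scaillet, O., and Topaloglou, N. (2020a). Spanning analysis of
stock market anomalies under Prospect Stochastic Dominance. arXiv:2004.02670.
Revised version in \emph{Management Science} 70 (2024), 6002--6025.

Arvanitis, S., Scaillet, O., and Topaloglou, N. (2020b). Spanning tests for
Markowitz stochastic dominance. \emph{Journal of Econometrics} 217, 291--311.
arXiv:1810.10800.

Bolthausen, E. (1980). The Berry--Esseen theorem for functionals of discrete
Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und
verwandte Gebiete} 54, 59--73.

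B\"ucher, A. (2015). A note on weak convergence of the sequential multivariate
empirical process under strong mixing. \emph{Journal of Theoretical
Probability} 28, 1028--1037.

Danskin, J.M. (1967). \emph{The Theory of Max-Min}. Springer.

Davydov, Yu.A., Lifshits, M.A., and Smorodina, N.V. (1998). \emph{Local
Properties of Distributions of Stochastic Functionals}. American Mathematical
Society.

Dedecker, J., Kroll, M., Merlev\`ede, F., and Wendler, M. (2026). The
empirical process of strongly mixing data. arXiv:2612.26461.

Doukhan, P., Massart, P., and Rio, E. (1994). The functional central limit
theorem for strongly mixing processes. \emph{Annales de l'Institut Henri
Poincar\'e, Probabilit\'es et Statistiques} 30, 63--82.

Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued
random variables. \emph{Studia Mathematica} 52, 159--186.

Ibragimov, I.A. (1962). Some limit theorems for stationary processes.
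\emph{Theory of Probability and Its Applications} 7, 349--382.

Ledoux, M., and Talagrand, M. (1991). \emph{Probability in Banach Spaces}.
Springer.

Levy, M., and Levy, H. (2002). Prospect theory: much ado about nothing?
\emph{Management Science} 48, 1334--1349.

Meitz, M., and Shapiro, A. (2025). Minimax asymptotics. arXiv:2504.11269.

Politis, D.N., and Romano, J.P. (1994). Large sample confidence regions based
on subsamples under minimal assumptions. \emph{Annals of Statistics} 22,
2031--2050.

Politis, D.N., Romano, J.P., and Wolf, M. (1999). \emph{Subsampling}.
Springer.

Politis, D.N., Romano, J.P., and Wolf, M. (2001). On the asymptotic theory of
subsampling. \emph{Statistica Sinica} 11, 1105--1124.

Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz--Zygmund
strong laws. \emph{Annals of Probability} 23, 918--937.

Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}.
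Springer.

Scholze, F.A., and Steland, A. (2024). On the weak convergence of the
function-indexed sequential empirical process and its smoothed analogue under
nonstationarity. arXiv:2412.01635.

\endgroup
\end{document}
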